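# Patient Principal-Agent MDPs: When Commitment Is Worth Exponentially Little

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who guides an agent through a Markov Decision Process (MDP) with contracts has two handicaps: she cannot see the agent's actions, and she can bind herself for only one period at a time. We measure both in the discounted infinite-horizon game with effective horizon $H=1/(1-\gamma)$. Players are risk neutral, payments are nonnegative, and policies may use the history and a public random signal.

Suppose the surplus from contracting is at least $\Gamma\ge 4D\sqrt{H\ln H}$ in every state, where $H\ge4$ and $D\ge1$ bounds the stake of a single outcome. We show that the principal's best subgame-perfect equilibrium (SPE) is within $H^2e^{-\Gamma^2/(8HD^2)}$ of her full-commitment optimum. We also compute, in time polynomial in the input and $H$, an exact SPE within $O(D\sqrt{H\ln H})$ of her observed-action optimum.

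We then fix any finite MDP in which costless actions connect all states and effort raises long-run welfare. As $H\to\infty$, commitment is worth $e^{-\Omega(H)}$, and this order is attained. Hidden actions cost $\kappa\ln H+O(1)$ for an explicit constant $\kappa$. Whenever $\kappa>0$, stationary contracts lose $\Omega(H)$.

## 1 Introduction

Work delegated to AI agents often has no fixed end, and the party delegating it sees results rather than effort. Principal-agent reinforcement learning (Ivanov et al., 2024) models such a relationship as an MDP. An agent takes hidden actions, and in each period a principal offers a contract that pays for observable outcomes.

Ivanov et al. adopt SPE as their solution concept because the alternative, Stackelberg equilibrium, relies on threats that the principal would not want to carry out. With observed actions they show that this choice costs nothing. With hidden actions they show that it can cost the principal utility, and that their algorithm may cycle when the horizon is infinite.

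This leaves two basic questions about long relationships. How much does the principal lose by insisting on credible policies? How much does she lose by not seeing the actions?

**Our Contribution.** We first work with a fixed discount factor (Section 3). If every state has enough surplus, any committed policy can be converted into an exact SPE at an exponentially small loss (Theorem 3.1). The bound does not involve the numbers of states, actions or outcomes, and it needs no assumption that outcomes identify actions. Under the same condition, two ordinary MDP solutions and two policy evaluations produce a nearly optimal exact SPE (Theorem 3.2).

Next, we fix the MDP and let the players become patient (Section 4). We assume that costless actions connect all states and that effort raises long-run welfare, and we call such MDPs *regular*. We determine the principal's optimal utility, a quantity of order $H$, up to an additive constant. Table 1 summarizes the results. They apply to the example on which the algorithm of Ivanov et al. cycles.

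**Table 1.** The principal's optimal utility in a regular MDP as $H\to\infty$.

| Actions | Policies | Utility |
|---|---|---|
| observed | SPE or commitment | $V^*$ (Ivanov et al., 2024) |
| hidden | commitment | $V^*-\kappa\ln H+O(1)$ (Theorem 4.3) |
| hidden | best SPE | within $e^{-\Omega(H)}$ of commitment (Theorem 4.2) |
| hidden | stationary, if $\kappa>0$ | at most $V^*-\Omega(H)$ (Theorem 4.4) |

### 1.1 Related Work

Contracts in MDPs with hidden actions were introduced by Ivanov et al. (2024) and Wu et al. (2024), who study Markov policies. Bollini et al. (2024) show that history dependence helps a committed principal, and they approximate her finite-horizon optimum. We compare that kind of optimum with what is credible.

Folk theorems give approximate efficiency for patient players in repeated agency (Radner, 1985) and in irreducible stochastic games (Fudenberg and Yamamoto, 2011; Hörner et al., 2011). In our units their error is $o(H)$. Hörner and Takahashi (2016) obtain the rate $\sqrt H$ for strictly individually rational payoffs in repeated games with public monitoring. Sugaya and Wolitzky (2025) study the power of $1-\gamma$ at which inefficiency vanishes. These results compare equilibrium with an efficient limit. That route cannot give our commitment bound, because the committed optimum is itself $\kappa\ln H$ away from the limit.

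Fudenberg, Holmström and Milgrom (1990) show that short-term contracts can match long-term ones. Their agent has access to credit, which limited liability excludes. Self-enforcing agency relationships are studied by Pearce and Stacchetti (1998), Levin (2003), and Fong and Li (2017).

Several of our tools are classical. Promised utilities come from Spear and Srivastava (1987) and Abreu, Pearce and Stacchetti (1990). Our ledgers are versions of the credit line of DeMarzo and Sannikov (2006) and DeMarzo and Fishman (2007); see also Chassang (2013) and Collina, Gupta and Roth (2024). The ruin probability of a credit line already suggests a loss of order $\ln H$, and we do not claim that order as new. Restarting cooperation with an up-front transfer follows Levin (2003). To our knowledge, the exponential bound on the value of commitment and the exact constant $\kappa$ are new even for a single state.

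## 2 Problem Setup

### 2.1 Hidden-Action Principal-Agent MDPs

The sets of states $S$, actions $A$ and outcomes $O$ are finite. Each period proceeds as follows.

1. Both players see the state $s$ and a fresh public signal, uniform on $[0,1]$.
2. The principal offers a contract $b\in\mathbb R_{\ge0}^O$, which binds her for this period.
3. The agent takes a hidden action $a$, and an outcome $o\sim\mathcal O(s,a)$ is observed.
4. The principal receives $r^p(s,o)-b(o)$, where $r^p\in[0,1]$. The agent receives $b(o)-c(s,a)$.
5. The next state is drawn from $\mathcal T(s,o)$.

Utilities are unnormalized sums discounted by $\gamma<1$, and $H=1/(1-\gamma)$. We write $\mathbb E_{s,a}$ for expectation over the outcome and the next state. In each state we ignore outcomes that no action can produce.

Costs are nonnegative, and every state has a *free* action, with cost zero. The other actions are *costly*. For a fixed $\gamma$ this loses no generality. Given arbitrary agent rewards, let $-c$ be the optimal advantage function of the agent's MDP without contracts. This shifts the agent's utility in each subgame by a constant.

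Two ordinary MDPs serve as benchmarks.

- $V^*$ is the optimal value for the welfare reward $r^p-c$, and $a^*$ is an optimal policy. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. A principal who observes actions reimburses costs and earns $V^*$.
- $V^0$ is the optimal value for the same reward when only free actions are allowed, and $a^0$ is an optimal policy.

Thus $0\le V^0\le V^*\le H$.

### 2.2 Credibility and Commitment

Policies are measurable functions of the public history, and the signal performs any randomization. Past actions affect the future only through public outcomes, so we treat every public history as the start of a subgame.

A pair of policies is an *SPE* if neither player gains from any deviation in any subgame, including those that follow an unexpected contract. The equilibrium specifies how the agent breaks ties. Let $\mathrm{SPE}(s)$ be the supremum of the principal's utility over SPEs starting in $s$.

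A committed principal chooses a *plan*. It assigns a contract and a recommended action to every *node* $h$, that is, to every sequence of states, signals and outcomes ending in the current state and signal. Let $U(h)$ and $P(h)$ be the continuation utilities of the agent and the principal under obedience. We call $U(h)$ the *promise*.

A plan is *incentive compatible* (IC) if these utilities are finite and obedience is optimal for the agent at every node. The Stackelberg value $\mathrm{Stack}(s)$ is the supremum of $P(h)$ over initial nodes $h$ in state $s$ of IC plans. Equilibrium play is an IC plan, so $\mathrm{SPE}(s)\le\mathrm{Stack}(s)$.

Incentives have a local description. Define the polyhedron
$$Z(s,a)=\{z\in\mathbb R^O:\ \mathbb E_{s,a}z=c(s,a),\ \ \mathbb E_{s,a'}z\le c(s,a')\ \text{ for all }a'\}.$$
For a node $h$ with contract $b$ and successor $h'$, put
$$z_h(o)=b(o)+\gamma\,\mathbb E[U(h')\mid h,o]-U(h).\tag{1}$$

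**Observation 2.1.** *In an IC plan, $U\ge0$, and $z_h\in Z(s,a)$ whenever $h$ recommends $a$ in state $s$. Conversely, suppose nonnegative numbers $U(h)$ grow at most linearly in time and satisfy these memberships. Then the plan is IC and they are its promises.*

The first part compares obedience with free play and with one-period deviations. For the converse, telescoping (1) bounds the agent's expected utility over $n$ periods by $U(h)-\gamma^n\mathbb E\,U(h_n)$, with equality under obedience. Now let $n\to\infty$.

Finally, let $L(h)=\mathbb E\sum_t\gamma^t\Delta(s_t,a_t)$ be the welfare lost from $h$ onward. Payments cancel in $U+P$, so
$$V^*(s)-P(h)=U(h)+L(h).\tag{2}$$

## 3 Fixed-Discount Setting

In this section we bound the value of commitment (Section 3.1) and give an algorithm for finding a good SPE (Section 3.2).

### 3.1 SPE versus Stackelberg Equilibrium

Define the values of an outcome under the two benchmarks:
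$$y^*(s,o)=r^p(s,o)+\gamma\,\mathbb E_{s'\sim\mathcal T(s,o)}V^*(s'),\qquad y^0(s,o)=r^p(s,o)+\gamma\,\mathbb E_{s'\sim\mathcal T(s,o)}V^0(s').$$
Let $D$ be the least number $\ge1$ that bounds $|y^*(s,o)-y^*(s,o')|$ and $|y^0(s,o)-y^0(s,o')|$ for all $s,o,o'$. Let $\Gamma=\min_s\,(V^*(s)-V^0(s))$. Our condition is
$$H\ge4\qquad\text{and}\qquad\Gamma\ge4D\sqrt{H\ln H}.\tag{3}$$

**Theorem 3.1.** *Under (3), in every state $s$,*
$$0\le\mathrm{Stack}(s)-\mathrm{SPE}(s)\le H^2\exp\Big(-\frac{\Gamma^2}{8HD^2}\Big).$$

The proof is in Appendix A.1–A.3. It transforms an arbitrary IC plan, so it does not need to know the optimal one.

A plan can fail to be credible in two ways. It may promise the agent so much that the principal would rather walk away. We cap such promises and pay the excess while the previous contract still binds.

A plan may also threaten to stop contracting when a fresh contract would be profitable. We remove this temptation through what happens after an unexpected offer: the agent is promised the principal's shortfall, $\max_{o'}y^0(s,o')-y^0(s,o)$. The agent then minimizes the sum of the principal's utility and its own cost. No offer, however generous, earns the principal more than $V^0(s)$.

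Some condition on the surplus is needed. In the three-state example of Ivanov et al. play ends after two periods, so $\Gamma=0$, and commitment retains a constant advantage.

### 3.2 An Algorithm for Finding SPE

The building block is a plan that tracks a single balance.

> **Algorithm 1: The ledger with cap $\bar u\ge2D$.**
>
> The balance $u$ lies on the grid of multiples of $\bar u/\lceil\bar u\rceil$ and starts at $\bar u$. In state $s$:
>
> 1. If $u\ge\bar u/2$, recommend $a^*(s)$. Set
> $$z(o)=y^*(s,o)-V^*(s),\qquad v(o)=\min\{\bar u,\ (u+z(o))/\gamma\},$$
> and offer $b(o)=u+z(o)-\gamma v(o)$. After outcome $o$, obtain the next balance by rounding $v(o)$ at random to an adjacent grid point, preserving its mean.
> 2. If $u<\bar u/2$, offer the flat payment $u$, recommend $a^0(s)$, and set the balance to $0$.

Appendix A.3 adds the stopping and restarting rules that make the ledger credible.

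**Theorem 3.2.** *Under (3), there is an exact SPE that gives the principal at least $V^*(s)-2D\sqrt{H\ln H}-2$ from every initial state $s$. For rational data it can be computed in time polynomial in the input size and $H$.*

The computation does not alternate between the players' problems, so it cannot cycle.

## 4 Patient Setting

We now fix the MDP, including its costs, and let $\gamma\to1$. Asymptotic notation hides constants that depend only on the MDP.

**Definition 4.1.** The MDP is *regular* if:

1. every state can be reached from every other, with positive probability, using only free actions;
2. the optimal long-run average welfare exceeds the best average attainable with free actions.

By the first condition there is an integer $\ell\ge1$ such that free actions reach any chosen state in expected time at most $\ell$. For $V\in\{V^*,V^0\}$, Jensen's inequality gives $V(s)\ge\gamma^\ell V(s')$. Hence $|V(s)-V(s')|\le\ell$ and $D\le\ell+1$.

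By the second condition, $\Gamma\ge\sigma H$ for some $\sigma>0$ and all large $H$. So (3) eventually holds, and Theorem 3.1 gives the first half of the next result.

**Theorem 4.2.** *In every regular MDP, $\mathrm{Stack}(s)-\mathrm{SPE}(s)\le e^{-\Omega(H)}$. There is a regular MDP with one state in which this difference is at least $e^{-O(H)}$.*

We turn to the cost of hidden actions. Define
$$\kappa=\inf\big\{k>0:\ \mathbb E_{s,a}\,e^{-z/k}\le1\ \text{ for some costly pair }(s,a)\text{ and some }z\in Z(s,a)\big\}.\tag{4}$$
An agent who works without being paid accumulates a balance with increments $z$ and drift $c(s,a)>0$. In the terms of ruin theory, $1/\kappa$ is the largest Lundberg exponent of any such balance (Asmussen and Albrecher, 2010).

**Theorem 4.3.** *In every regular MDP, $\kappa$ is finite, and in every state $s$,*
$$\mathrm{Stack}(s)=V^*(s)-\kappa\ln H+O(1),\qquad\mathrm{SPE}(s)=V^*(s)-\kappa\ln H+O(1).$$

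The constant depends on neither the principal's rewards nor the transitions. It is set by the one costly action that is safest to incentivize, even if that action produces nothing of value. When the balance runs low, the principal sends the agent to rebuild it with that action. This happens for only $O(1)$ periods in expectation. The harder half of the proof shows that no plan improves on this by more than a constant.

Stationary contracts do far worse, even with commitment.

**Theorem 4.4.** *Consider a regular MDP with $\kappa>0$. Every IC plan whose contract depends only on the current state and the current signal gives the principal expected utility at most $V^*(s)-\Omega(H)$.*

**Example.** The MDP on which the algorithm of Ivanov et al. cycles has two states. The state switches with probability $0.9$ under effort and $0.1$ otherwise. Effort costs $1$ in the first state and $2$ in the second, and a switch earns the principal $1.5$. Our theorems apply after a change of units.

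Free play yields average welfare $0.15$, and effort in the first state yields $0.17$, so the MDP is regular. The best vector in (4) is $z=(9/8,-1/8)$. Thus $\kappa$ solves
$$0.9\,e^{-9/(8\kappa)}+0.1\,e^{1/(8\kappa)}=1,$$
which gives $\kappa\approx0.054$. The best SPE loses $\kappa\ln H+O(1)$, while every stationary policy loses $\Omega(H)$.

## 5 Conclusion

In regular principal-agent MDPs with patient players, credibility costs exponentially little and hidden actions cost at most a logarithm, whose coefficient we have identified. When that coefficient is positive, restricting the principal to stationary contracts costs a constant per period. This suggests giving a learned principal's policy a running balance as an input.

Our results concern the principal's best equilibrium. Much worse equilibria exist, and the construction uses them as punishments. Equilibrium selection by learning dynamics, and the value of commitment with several agents, remain open.

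## Appendix A: Proofs for Section 3

Throughout this appendix $H\ge4$ and $\bar u\ge2D$. Put
$$\delta(\bar u)=H^2\exp\Big(-\frac{\bar u^2}{2HD^2}\Big).$$

### A.1 The Ledger Is Nearly Efficient

**Lemma A.1.** *The ledger is IC, its promises equal its balances, and its initial node has $L\le\delta(\bar u)$.*

*Proof.* In step 1, $\mathbb E_{s,a}z-c(s,a)=-\Delta(s,a)$ for every $a$, so $z\in Z(s,a^*(s))$. The vector $z$ has nonnegative mean under $a^*(s)$ and range at most $D$. Hence $z\ge-D$ and $u+z\ge0$, so balances and payments are nonnegative. In step 2, expression (1) is zero, which lies in $Z(s,a^0(s))$. Observation 2.1 gives the first two claims.

Let $\tau$ be the first time the balance is below $\bar u/2$. Before $\tau$, the next balance is distributed as $\min\{\bar u,X\}$, where $X$ is the random rounding of $(u+z(o))/\gamma$. We have
$$\mathbb EX\ge u/\gamma\ge u+\bar u/(2H).$$
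Apply Hoeffding's lemma to the rounding, whose range is at most $1\le D$. Apply it again to the outcome, which contributes a range of at most $D/\gamma\le4D/3$. For $\theta=\bar u/(HD^2)$ this gives
$$\mathbb Ee^{-\theta X}\le\exp\Big(-\theta u-\frac{\theta\bar u}{2H}+\frac{\theta^2D^2}{2}\Big)=e^{-\theta u}.$$
So $\mathbb E_te^{-\theta u_{t+1}}\le e^{-\theta u_t}+e^{-\theta\bar u}$ for $t<\tau$. Summing with discounting, for every $n$,
$$\mathbb E\big[\gamma^{n\wedge\tau}e^{-\theta u_{n\wedge\tau}}\big]\le He^{-\theta\bar u}.$$
Since $u_\tau<\bar u/2$, we obtain $\mathbb E\gamma^\tau\le He^{-\theta\bar u/2}$. No welfare is lost before $\tau$, and $V^*(s_\tau)-V^0(s_\tau)\le H$ is lost afterwards. Therefore $L\le H^2e^{-\theta\bar u/2}=\delta(\bar u)$. ∎

### A.2 Promises Can Be Capped

**Lemma A.2.** *Every IC plan can be replaced by an IC plan with all promises at most $\bar u$, at a loss of at most $\delta(\bar u)$ to the principal.*

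*Proof.* If the initial promise exceeds $\bar u$, use the ledger, and apply (2) and Lemma A.1.

Otherwise follow the plan until the first node whose promise exceeds $\bar u$, and start the ledger there. At every earlier node $h$, increase $b(o)$ by
$$\gamma\,\mathbb E[(U(h')-\bar u)^+\mid h,o].$$
This leaves $z_h$ unchanged. By Observation 2.1, the new plan is IC and has the same initial promise. By Lemma A.1, $L$ rises by at most $\delta(\bar u)$. Apply (2). ∎

### A.3 Capped Plans Can Be Made Credible (Proof of Theorems 3.1 and 3.2)

**Lemma A.3.** *Suppose $\bar u+\delta(\bar u)\le\Gamma$. For every IC plan with all promises at most $\bar u$, some SPE gives the agent the same utility and the principal at least the same utility.*

*Proof.* Call a node $h$ in state $s$, of the given plan or of a ledger, *bad* if $P(h)<V^0(s)$. A node *survives* if neither it nor any predecessor is bad. For a surviving node, let $\tau$ be the time until the first bad node, and put
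$$\tilde P(h)=\mathbb E\Big[\sum_{t<\tau}\gamma^t\big(r^p(s_t,o_t)-b_t(o_t)\big)+\gamma^\tau V^0(s_\tau)\Big].$$
Replacing a bad continuation by $V^0$ can only help the principal. Hence $H\ge\tilde P(h)\ge P(h)\ge V^0(s)$.

Let $e_s$ be the initial node of the ledger started in $s$. By (2) and Lemma A.1,
$$P(e_s)\ge V^*(s)-\bar u-\delta(\bar u)\ge V^0(s),$$
so $e_s$ survives.

*Prescribed play.* There are three kinds of position. Each is assigned a pair of values, the agent's first.

- At a *surviving node* $h$, play follows the plan or ledger to which $h$ belongs. The values are $(U(h),\tilde P(h))$.
- At the *idle* position in $s$, the contract is zero, the action is $a^0(s)$, and the next position is idle. The values are $(0,V^0(s))$.
- The *restart* position in $s$ is $e_s$ with the constant $\tilde P(e_s)-V^0(s)\ge0$ added to its contract. The values are $(R(s),V^0(s))$, where $R(s)=\bar u+\tilde P(e_s)-V^0(s)\ge\bar u$.

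For $u\in[0,\bar u]$, let $\Lambda(s,u)$ be the lottery that restarts with probability $u/R(s)$ and idles otherwise. Its values are $(u,V^0(s))$. Whenever play would enter a bad node $h$ in state $s$, it enters $\Lambda(s,U(h))$ instead. One uniform signal can be split into independent ones, so this needs no further randomness.

*Play after an unexpected offer.* Suppose the principal offers an unprescribed contract $b$ in state $s$. Put
$$w(o)=\max_{o'}y^0(s,o')-y^0(s,o)\in[0,D].$$
After outcome $o$ and next state $s'$, play moves to $\Lambda(s',w(o)/\gamma)$. This is defined because $D/\gamma\le\bar u$. The agent takes an action $a$ that maximizes $\mathbb E_{s,a}[b+w]-c(s,a)$.

*Incentives.* The assigned values satisfy the one-period recursions by construction. The agent has no profitable one-period deviation. At surviving and restart positions the vector (1) is unchanged, at idle positions it is zero, and after an unexpected offer the action is optimal by definition.

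Now consider an unexpected offer $b$. The principal's continuation value is $V^0(s')$, so her utility is $\mathbb E_{s,a}[y^0-b]$. The agent weakly prefers $a$ to $a^0(s)$, and $w$ equals a constant minus $y^0$. Therefore
$$\mathbb E_{s,a}[y^0-b]\le\mathbb E_{s,a^0(s)}[y^0-b]-c(s,a)\le V^0(s).$$
Every position gives her at least $V^0(s)$, so she has no profitable one-period deviation either.

All assigned values are bounded and nonnegative. Telescoping the recursions shows that they are the true utilities. Telescoping the one-period inequalities excludes arbitrary deviations in every subgame. ∎

*Proof of Theorem 3.1.* Take any $\bar u$ with $2D\sqrt{H\ln H}\le\bar u\le\Gamma/2$. Then $\bar u\ge2D$ and $\delta(\bar u)\le1\le\bar u$, so Lemma A.3 applies. Choose $\bar u=\Gamma/2$, apply Lemmas A.2 and A.3 to an arbitrary IC plan, and take the supremum. ∎

*Proof of Theorem 3.2.* Choose a rational $\bar u$ in the same interval with $\bar u\le2D\sqrt{H\ln H}+1$, and apply Lemma A.3 to the ledger. By (2), the principal receives at least $V^*(s)-\bar u-1$.

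The values $V^*$ and $V^0$ are computed by linear programming. The ledger is a Markov chain on at most $|S|(H+1)$ pairs $(s,u)$, and $P$ and $\tilde P$ depend only on this pair. One linear system gives $P$ and hence the bad pairs. A second gives $\tilde P$, which determines the rest of the equilibrium. ∎

## Appendix B: Proofs for Section 4

### B.1 A Plan That Loses $\kappa\ln H+O(1)$ (Proof of Theorem 4.3, First Half)

For large $H$ the policy $a^*$ uses a costly action, since $\Gamma>0$. The proof of Lemma A.1 shows that every $Z(s,a^*(s))$ is nonempty. A vector with positive mean satisfies the inequality in (4) for large $k$, so $\kappa<\infty$.

*The infimum is attained.* Take $k_j\to\kappa$ and corresponding vectors $z_j$, all for one costly pair $(s^\dagger,a^\dagger)$. Let $F=\mathcal O(s^\dagger,a^\dagger)$. On the support of $F$ we have $z_j(o)\ge k_j\ln F(o)$. The mean of $z_j$ is fixed, so these coordinates are bounded.

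A projection of a polyhedron is closed, so a limit point of these coordinates extends to some $z^\dagger\in Z(s^\dagger,a^\dagger)$. If $\kappa>0$, then $\mathbb E_Fe^{-z^\dagger/\kappa}\le1$. If $\kappa=0$, then $z^\dagger\ge0$ on the support of $F$.

*The plan.* The sets $Z(s,a)$ do not depend on $\gamma$. Fix one vector in each nonempty set, choosing $0$ for free actions and $z^\dagger$ for $(s^\dagger,a^\dagger)$. Let $B\ge1$ bound their coordinates in absolute value. The vectors of costly pairs have positive means, so there are $\beta,\zeta>0$ with $\mathbb E_{s,a}e^{-\beta z}\le1-\zeta$ for all of them.

Start with balance $x=\kappa\ln H+2B$. In state $s$ with balance $u$:

- If $u\ge x$, recommend $a^*(s)$.
- If $B\le u<x$, *rebuild*: head for $s^\dagger$ using free actions, and recommend $a^\dagger$ there.
- If $u<B$, *stop*: pay $u$ once, and recommend $a^0$ forever.

In the first two cases, let $z$ be the fixed vector of the recommended action. Pay $(1-\gamma)(u+z(o))\ge0$ and move to balance $u+z(o)$. By Observation 2.1, this plan is IC with initial promise $x$.

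*The welfare loss.* Until the plan stops, $e^{-\beta(u_t-x)}$ is a nonnegative supermartingale starting at $1$. At each costly step it loses at least a $\zeta$ fraction in expectation. Hence the number $N$ of costly steps taken at a balance below $x+B$ satisfies
$$\mathbb EN\le e^{\beta B}/\zeta=O(1).$$

Rebuilding consists of trips to $s^\dagger$, each ending in one costly step and lasting at most $\ell+1$ periods in expectation. Before the stop, the balance changes only at costly steps. So every trip immediately follows a step counted by $N$. The expected time spent rebuilding is therefore $O(1)$, and each such period loses $\Delta\le\max c+\ell+1$.

Each stretch of rebuilding starts at a balance of at least $x-B\ge B$. If $\kappa=0$, it never ends in a stop. If $\kappa>0$, then $e^{-u_t/\kappa}$ is a supermartingale during the stretch, so it ends in a stop with probability at most $e^{-(x-2B)/\kappa}=1/H$. The plan thus stops with probability at most $\mathbb EN/H$, and stopping loses at most $H$.

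Hence $L=O(1)$, and (2) gives $\mathrm{Stack}(s)\ge V^*(s)-\kappa\ln H-O(1)$. ∎

### B.2 No Plan Loses Less (Proof of Theorem 4.3, Second Half)

If $\kappa=0$, the claim follows from (2). Assume $\kappa>0$ and put $\theta=1/\kappa$.

**Lemma B.1.** *There is $\eta\in(0,1]$ such that, for every costly pair $(s,a)$, every $z\in Z(s,a)$ and every $\varepsilon>0$,*
$$\mathbb E_{s,a}\,e^{-(1+\varepsilon)\theta z}\ge1+\eta\varepsilon.$$

*Proof.* Let $W=e^{-\theta z}$. Then $\mathbb EW\ge1$, since otherwise some $k<\kappa$ would satisfy (4). The function $\psi(w)=w\ln w-w+1$ is nonnegative, and it decreases on $(0,1]$. From $W^{1+\varepsilon}\ge W+\varepsilon W\ln W$ we get
$$\mathbb EW^{1+\varepsilon}\ge1+\varepsilon\,\mathbb E\psi(W).$$
Some outcome in the support has $z(o)\ge c(s,a)$. So we may take $\eta=p_{\min}\,\psi(e^{-\theta c_{\min}})$, where $p_{\min}$ and $c_{\min}$ are the least positive outcome probability and the least positive cost. ∎

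For the given $\gamma$, define
$$f(x)=\inf\big\{L(h)\,e^{\theta U(h)}/H:\ h\text{ is a node of an IC plan and }U(h)\le x\big\}.$$
Put $C=2\theta+2$ and $c_1=\sigma/32$. Fix $x_0\ge4C$ such that $c_1e^{\theta x/2}\ge x^2$ for all $x\ge x_0$.

**Lemma B.2.** *For all large $H$ and all $x\in[x_0,\kappa\ln H]$,*
$$f(x)\ge\Big(1-\frac Cx\Big)\frac{c_1}{x^2}\qquad\text{and}\qquad f(x)\ge\Big(1-\frac Cx\Big)\min\{1,f(x/2)\}.$$

*Proof.* Start the clock at a node $h$ with promise $u_0\le x$. Let $u_t$ be the promise at time $t$, and let $N_t$ count the costly steps before $t$. Set
$$\varepsilon=1/x^2,\qquad n=\lfloor\varepsilon H/4\rfloor,\qquad\theta'=(1+2\varepsilon)\theta.$$
For large $H$ we have $n\ge H/(8x^2)=\Omega(H/\ln^2H)$. This and all later estimates are uniform in $x$. For $t\le n$ we have $\gamma^t\ge1-\varepsilon/4$, and so $\theta'\gamma^t\ge(1+\varepsilon)\theta$.

*Step 1: paths with little effort carry most of the weight.* By (1) and $b\ge0$,
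$$\gamma\,\mathbb E[u_{t+1}\mid h_t,o]\le u_t+z_{h_t}(o).$$
Jensen's inequality then gives
$$\mathbb E_t\,e^{-\theta'\gamma^{t+1}u_{t+1}}\ge e^{-\theta'\gamma^tu_t}\ \mathbb E_{s_t,a_t}e^{-\theta'\gamma^tz_{h_t}}.$$
At a free step $z_{h_t}$ has mean zero, so the last factor is at least $1$. At a costly step it is at least $1+\eta\varepsilon$ by Lemma B.1. Thus $e^{-\theta'\gamma^tu_t}(1+\eta\varepsilon)^{-N_t}$ is a submartingale up to time $n$. Since $\theta'\gamma^n\ge\theta$,
$$\mathbb E\big[e^{-\theta u_n}(1+\eta\varepsilon)^{-N_n}\big]\ge e^{-\theta'u_0}\ge e^{-\theta u_0}(1-2\theta/x).\tag{5}$$
Let $K=2\ln H/\ln(1+\eta\varepsilon)=O(\ln^3H)$. The event $N_n>K$ contributes at most $H^{-2}$ to the left side of (5).

*Step 2: those paths lose welfare.* Let $G=V^*-V^0$. It is at least $\sigma H$, and its values differ by at most $2\ell$. For a free action, the Bellman inequality for $V^0$ gives
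$$\Delta(s,a)\ge G(s)-\gamma\,\mathbb E_{s,a}G(s')\ge\sigma+G(s)-\mathbb E_{s,a}G(s').$$
For a costly action, the final bound holds with $\sigma+2\ell$ subtracted, because $\Delta\ge0$. Summing,
$$\sum_{t<n}\Delta(s_t,a_t)\ge\sigma n-(\sigma+2\ell)N_n-2\ell+M_n,$$
where $M_n=\sum_{t<n}\big(G(s_{t+1})-\mathbb E_tG(s_{t+1})\big)$ is a martingale with increments at most $2\ell$ in absolute value. By Azuma's inequality, $\Pr[M_n<-\sigma n/4]\le H^{-2}$ for large $H$.

Let $\mathcal E$ be the event that $N_n\le K$ and $M_n\ge-\sigma n/4$. On $\mathcal E$ the sum above is at least $\sigma n/2$ for large $H$. Since $\gamma^n\ge3/4$, the discounted sum is at least $c_1H/x^2$. Therefore
$$L(h)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\big(c_1H/x^2+\gamma^nL(h_n)\big)\big].\tag{6}$$
Also $e^{-\theta u_0}\ge1/H$, and $2/H\le1/x$ for large $H$. So (5) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\theta u_n}\big]\ge e^{-\theta u_0}\Big(1-\frac{2\theta}{x}\Big)-\frac{2}{H^2}\ge e^{-\theta u_0}\Big(1-\frac{2\theta+1}{x}\Big).\tag{7}$$

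*Step 3: combining the bounds.* The first claim follows from (6), (7) and $e^{-\theta u_n}\le1$. For the second, consider two cases.

- If $u_n\ge x/2$, the choice of $x_0$ gives $c_1H/x^2\ge He^{-\theta u_n}$.
- If $u_n<x/2$, then $\gamma^nL(h_n)\ge(1-1/x)\,f(x/2)\,He^{-\theta u_n}$.

Substitute these into (6) and use (7). ∎

To finish, halve $x=\kappa\ln H$ until it lies in $[x_0,2x_0)$. Apply the second inequality of Lemma B.2 at each halving and the first at the end. The terms $C/x$ from the halvings sum to at most $C/x_0\le1/4$. Hence
$$f(\kappa\ln H)\ge c_2:=\tfrac34\min\big\{1,\ 3c_1/(16x_0^2)\big\}>0.$$
Every initial node therefore has either $U>\kappa\ln H$ or
$$U+L\ge U+c_2He^{-U/\kappa}\ge\kappa\ln H+\kappa\ln(c_2/\kappa).$$
By (2), $\mathrm{Stack}(s)\le V^*(s)-\kappa\ln H+O(1)$. The statement for $\mathrm{SPE}(s)$ follows from Theorem 3.1. ∎

### B.3 Stationary Contracts (Proof of Theorem 4.4)

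For a costly pair with $Z(s,a)\neq\emptyset$, maximize over $z\in Z(s,a)$ the least coordinate of $z$ on the support of $\mathcal O(s,a)$. This linear program is bounded, so it attains its value. The value is negative because $\kappa>0$. Hence there is $\rho>0$ such that every such $z$ has a coordinate at most $-\rho$.

Let $U(s)$ be the agent's value in $s$ before the signal is drawn, and let $m=\min_sU(s)$. Let $p(s)$ be the probability that the contract drawn in $s$ makes some costly action optimal, and let $p=\max_sp(s)$.

The agent's value after the draw is always at least $\gamma m$. By (1), it is at least $\gamma m+\rho$ when a costly action is optimal. So $U(s)\ge\gamma m+\rho\,p(s)$. The agent can travel to any state for free, which gives $m\ge\gamma^\ell(\gamma m+\rho p)$, and therefore
$$m\ge\frac{\gamma^\ell\rho\,pH}{\ell+1}.$$

The advantage $\mathbb E_{s,a}y^0-c(s,a)-V^0(s)$ is at most $0$ for free actions and at most $D$ for costly ones. Expected welfare is thus at most $V^0(s)+DpH$. By (2), the principal's expected loss is at least
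$$m+\max\{0,\ \sigma-Dp\}\,H.$$
This is $\Omega(H)$ uniformly in $p$. ∎

### B.4 The Exponential Order Is Attained (Proof of Theorem 4.2)

Take one state and outcomes $o\in\{0,1\}$ with $r^p=o$. A free action yields outcome $1$ with probability $1/2$. A second action costs $1/5$ and yields it with probability $3/4$.

Then $V^*=11H/20$, and a free step has $\Delta=1/20$. Every $z$ in the polyhedron of the costly action has $z(0)\le-2/5$. Offering $b=(0,4/5)$ forever implements effort with $U=2H/5$ and $L=0$.

Fix an SPE. The principal can always secure $H/2$ by paying nothing, so every promise is at most $H/20$.

*Every node has $L\ge e^{-O(H)}$.* Run the plan from that node with every outcome forced to be $0$. At a costly step, (1) gives
$$\mathbb E_tu_{t+1}\le u_t-2/5+(1-\gamma)\mathbb E_tu_{t+1}\le u_t-7/20.$$
So the first free step comes after at most $H/7$ periods in expectation, and within $H$ periods with probability at least $1/2$. In actual play, each of these outcomes has probability $1/4$. Hence $L\ge\lambda:=\gamma^H4^{-H}/40$.

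*Commitment recovers part of this loss.* By Theorem 3.2, for large $H$ it suffices to consider initial nodes with $P\ge V^*-H/100$. By (2), the expected discounted number of free steps is then at most $H/5$. Let $n=\lceil3H\rceil$, so that $\gamma^n\le1/20$ and $\gamma^n=\Omega(1)$. Put
$$\hat u=u_n+\gamma^{-n}\sum_{t<n}\gamma^tb_t(o_t).$$
The initial promise is nonnegative, so
$$\mathbb E\hat u\ge\gamma^{-n}\,\mathbb E\sum_{t<n}\gamma^tc(a_t)\ge20\cdot\tfrac15\Big(\tfrac{19}{20}-\tfrac15\Big)H=3H.$$
Each payment is at most $4(H/20+1/5)$, so $\hat u=O(H^2)$. Therefore $\Pr[\hat u\ge2H/5]=\Omega(1/H)$.

Now commit to the same recommendations for $n$ periods, with no payments. At time $n$, proceed as follows.

- If $\hat u\ge2H/5$, pay the excess over $2H/5$ and offer $(0,4/5)$ forever.
- Otherwise pay $\hat u-u_n$ and continue the original plan.

Along every history of the first $n$ periods, the agent's discounted payments plus its discounted final promise are unchanged. So the new plan is IC with the same initial promise. Its welfare is higher by at least $\gamma^n\lambda\cdot\Omega(1/H)=e^{-O(H)}$, uniformly over the SPE. By (2), the principal receives this entire gain. ∎
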